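\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Memory-optimal quadratic entropy with hashed distance sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how much must be stored about a bounded distance $d$ of negative type on $n$ points in order to estimate the quadratic entropy $p^Tdp$ of distributions $p$ supplied later. Existing sketches spend at least order $\varepsilon^{-2}$ bits per point for error $\varepsilon$, however many points $p$ averages over. We show that root mean square error $\varepsilon(s)$ whenever $\|p\|^2\le 1/s$, for every $s$ from one sketch, costs $\Theta\big(\sum_s (s\,\varepsilon(s))^{-2}\big)$ bits per point as $n\to\infty$. For one value of $s$ and finite $n$, the cost is $\Theta\big(s^{-1}\min\{\varepsilon^{-2},\sqrt n/\varepsilon\}\big)$ bits per point. The lower bounds apply to arbitrary data structures, and hold separately for cosine, Euclidean, and spherical geodesic distance. The first upper bound comes from hashing the points into buckets and giving each bucket its own random direction. For these three distances this takes the same order of time as ordinary slicing, and with real-valued projections it also gives relative error bounds.
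\end{abstract}

\section{Introduction}\label{sec:intro}

We find the optimal tradeoff between memory and accuracy for the quadratic entropy \cite{rao}
\begin{equation}\label{eq:Q}
Q\equiv Q(p):=p^Tdp
\end{equation}
when a distance $d$ of negative type on $n$ points is compressed once and then queried with many distributions $p$. Huntsman \cite{huntsman} treats this regime by caching $N$ random projections of every point, or their signs, and obtains error $O(N^{-1/2})$.

That error does not improve when $p$ is spread over $s$ points, although the query then reads $sN$ stored values. We show that error close to $(sN)^{-1/2}$ is possible without knowing $p$ or $s$ in advance, and that the different values of $s$ compete for memory. Our main result, Theorem \ref{thm:main}, says that up to a constant factor, errors $\varepsilon(2),\varepsilon(3),\dots$ can be attained for all $n$ with $N$ bits per point if and only if
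\begin{equation}\label{eq:kraft}
\sum_{s\ge2}\frac{1}{s^2\varepsilon(s)^2}\lesssim N .
\end{equation}
This plays the role that Kraft's inequality plays for codeword lengths. The sketch of \cite{huntsman} is the solution of \eqref{eq:kraft} with constant $\varepsilon(s)$. Theorem \ref{thm:finite} then gives the optimal size for a single $s$ at finite $n$. There the Monte Carlo exponent $\varepsilon^{-2}$ gives way to $\varepsilon^{-1}$ once $\varepsilon<n^{-1/2}$.

\subsection{Context}\label{sec:context}

In the examples of \cite{huntsman}, the points are feature vectors of papers, and $p$ is uniform on the papers that cite a given one, belong to a field, or come from an institution. The \emph{effective support size} $1/\|p\|^2$ therefore ranges over several orders of magnitude within one data set.

A \emph{sketch} consists of an encoder and a decoder that share a random string $R$, independent of the data. The encoder sees all the data and outputs a bit string $M$, from a code that is prefix-free given $R$. The decoder sees $M$ and $p$ and outputs $\hat Q$. The \emph{size} is the worst-case expected length of $M$. The \emph{error} on given data and a given $p$ is $(\E(\hat Q-Q)^2)^{1/2}$. The lower bounds place no limit on computation. As usual, the median of $O(\log(J/\delta))$ independent copies answers $J$ prescribed queries to within twice the error, with probability $1-\delta$.

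Energy distances are covered as well, since $-(p-p')^Td(p-p')=4Q(\frac{p+p'}2)-2Q(p)-2Q(p')$.

\subsection{Related work}\label{sec:related}

If the data remain available, an average distance can be estimated by random projection or by sampling pairs \cite{bgs}, and $O(n+\varepsilon^{-2})$ distance evaluations suffice in any metric \cite{cck}. Our question is what must be kept when the data are discarded.

The optimal compression of all individual distances is known for additive \cite{ak} and relative \cite{iw} error. It takes order $\varepsilon^{-2}\log n$ bits per point when $\varepsilon$ is not too small, apart from a term for the aspect ratio in the relative case. Our model is the ``for each'' model of \cite{andoni}, where general positive semidefinite forms are shown to need $\tilde\Theta(\varepsilon^{-2})$ bits per point. None of these bounds decreases with $s$. The cut sketches of \cite{andoni}, applied to the graph with weights $d$, handle uniform distributions on $s$ points with $\tilde O(n/s\varepsilon)$ bits per point. This is at least a factor $\sqrt n$ above Theorem \ref{thm:finite}.

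The work closest to the estimator in \S\ref{sec:hashed} is \cite{bravo,bs}, which estimates collision probability from one bit per user by giving different groups of users different hash functions. In our terms this is the discrete metric, with equal weights on a population of known size. Our bucket layout is that of CountSketch \cite{ccf}. The contribution here is the treatment of general geometry and of weights chosen after encoding, and above all the matching lower bounds.

The form of \eqref{eq:kraft} recalls the girth bound for priority encoding transmission \cite{pet}, and the telescoping step in our proof is the same kind of entropy argument. That bound concerns exact recovery of a message, whereas our decoder need not recover any particular bit of the data. Estimating a correlation between two parties needs order $\varepsilon^{-2}$ bits \cite{hlps}, which accounts for any one dyadic block of \eqref{eq:kraft}. The new ingredient is Lemma \ref{lem:fisher}, which shows that the costs of the blocks add.

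We also borrow several standard devices: Fisher information under bit constraints \cite{bho}, shifting a correlation with common randomness \cite{hlps}, the pinning lemma \cite{montanari,rt}, Hadamard reconstruction \cite{dy}, unbiased recovery of a unit vector from signs \cite{pv}, spectral deflation \cite{hutch}, and sampling a term of a power series \cite{kk}.

\subsection{Paper organization}

We fix the distances in \S\ref{sec:negative} and construct the estimators in \S\ref{sec:hashed}. The optimality theorems are in \S\ref{sec:scaling}, and \S\ref{sec:examples} evaluates the bounds at realistic sizes. All proofs are in Appendix \ref{sec:proofs}. Logarithms and entropies are natural unless marked otherwise, and $c,C$ denote positive absolute constants.

\section{Negative type distances and slices}\label{sec:negative}

By Schoenberg's theorem \cite{schoenberg}, the $n\times n$ distance matrices of negative type are those of the form $d_{jk}=\|\psi^{(j)}-\psi^{(k)}\|^2$ with $\psi^{(j)}\in\mathbb R^n$. We allow points to coincide. We call $d$ \emph{bounded} if its entries lie in $[0,1]$. In that case we translate so that $\psi^{(1)}=0$, which gives $\|\psi^{(j)}\|\le1$.

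For points $x^{(j)}\in S^{m-1}$, the normalized cosine, Euclidean, and geodesic distances are $d_{jk}=f(x^{(j)T}x^{(k)})$ with, respectively,
\begin{equation}\label{eq:three}
f(t)=\frac{1-t}{2},\qquad f(t)=\sqrt{\frac{1-t}{2}},\qquad f(t)=\frac{\arccos t}{\pi}.
\end{equation}
All three are bounded and of negative type. The lower bounds use only that $f$ maps $[-1,1]$ continuously onto $[0,1]$, with $f'\le-1/4$ in the interior.

Relative errors will depend on how $Q$ is shared among the points. For $Q>0$, define the \emph{shares} $w_j:=p_j(dp)_j/Q$, which sum to $1$.

\begin{lemma}\label{lem:shares}
If $d$ is of negative type and $Q>0$, then $p_jp_kd_{jk}\le 2Qw_jw_k$ for all $j,k$.
\end{lemma}

A \emph{slice} of $d$ is a random list of values $v_1,\dots,v_n$ together with a rule that computes from $(v_j,v_k)$ a number $\Delta_{jk}=\Delta_{kj}\ge0$ satisfying $\E\Delta_{jk}=d_{jk}$. In particular, $\Delta_{jj}=0$. The slice has \emph{absolute constant} $\kappa$ if $\E\Delta_{jk}^2\le\kappa$ for all $j,k$, and \emph{relative constant} $\kappa$ if $\E\Delta_{jk}^2\le\kappa d_{jk}^2$ for all $j,k$.

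\section{Hashed estimators for common distances of negative type}\label{sec:hashed}

Averaging over more points cannot remove the noise that comes from using only $N$ directions. The remedy is to use many more directions and to let each point store only a few of them.

Fix integers $b,T\ge1$. Take $\lceil T/b\rceil$ independent hash functions $[n]\to[b]$, each with uniform and $4$-wise independent values. Each one partitions $[n]$ into $b$ buckets. Keep the first $T$ of all these buckets, $A_1,\dots,A_T$. Give bucket $t$ an independent slice $\Delta^{(t)}$, and store the values of that slice only for the points in $A_t$. A point then stores $T/b$ values on average. Set
\begin{equation}\label{eq:estimator}
\hat Q_{b,T}:=\frac{b^2}{T}\sum_{t=1}^T\ \sum_{j,k\in A_t}p_jp_k\Delta^{(t)}_{jk}.
\end{equation}
The basic estimators of \cite{huntsman} are the case $b=1$.

\begin{theorem}\label{thm:hashed}
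The estimator $\hat Q_{b,T}$ is unbiased. For a slice with absolute constant $\kappa$,
\begin{equation}\label{eq:absolute}
\Var\hat Q_{b,T}\le\frac{\kappa}{T}\left(1+4b\|p\|^2+2b^2\|p\|^4\right).
\end{equation}
For a slice with relative constant $\kappa$, and $Q>0$,
\begin{equation}\label{eq:relative}
\Var\hat Q_{b,T}\le\frac{\kappa Q^2}{T}\left(1+4b\|w\|^2+8b^2\|w\|^4\right).
\end{equation}
\end{theorem}

For $b\le1/\|p\|^2$, memory thus falls by a factor $b$ while the variance stays below $7\kappa/T$. We now supply the slices. Throughout, $u,u_1,u_2,\dots$ are independent standard Gaussian vectors.

\subsection{Squared Euclidean, cosine, and general distances}

Take $v_j=u^T\psi^{(j)}$ and $\Delta_{jk}=(v_j-v_k)^2$. This slice has relative constant $3$. For squared Euclidean and cosine distance, the $\psi^{(j)}$ are the data points up to scale. For bounded $d$, rounding gives a slice that is cheap in bits.

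\begin{proposition}\label{pro:rounded}
Every bounded $d$ of negative type has a slice with absolute constant $29$ whose values have a fixed prefix-free encoding of expected length $O(1)$.
\end{proposition}

\subsection{Euclidean distance}

For arbitrary points of $\mathbb R^m$, take $v_j=u^Tx^{(j)}$ and $\Delta_{jk}=\sqrt{\pi/2}\,|v_j-v_k|$. This slice has relative constant $\pi/2$. The sum over a bucket is a Gini mean difference, which is computed by sorting \cite{huntsman}.

\subsection{Geodesic distance on $S^{m-1}$}

Let $\theta_{jk}$ be the angle between $x^{(j)}$ and $x^{(k)}$. The bits $v_j=\sgn(u^Tx^{(j)})$ satisfy $\Prob(v_j\ne v_k)=\theta_{jk}/\pi$ \cite{gw}. Hence $\Delta_{jk}=\mathbf 1[v_j\ne v_k]$ is a slice of $\theta/\pi$ with absolute constant $1$.

\begin{corollary}\label{cor:geodesic}
For $d=\theta/\pi$ and any integer $r\ge1$, there is a sketch with $N=r(1+\lfloor\log_2n\rfloor)$ bits per point whose estimate is unbiased and satisfies, for every $p$,
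\begin{equation}\label{eq:allscales}
\Var\hat Q\le\frac{7\|p\|^2}{r}.
\end{equation}
It is built in $O(mnN)$ operations and queried in $O(r\,|\mathrm{supp}\,p|)$ operations. The decoder needs only $O(N\log n)$ shared random bits.
\end{corollary}

In this normalization the variance bound of \cite{huntsman} is $1/16N$. That bound is attained however large the support is: take $p$ uniform on equally many copies of two orthogonal points.

\subsubsection{A relative bound}

Signs give a relative variance as large as order $1/NQ$ \cite{huntsman}, which is poor on concentrated data. The following slice removes the dependence on $Q$. Write
\[
\phi(z):=\frac{\pi z/2}{\sin(\pi z/2)}=\sum_{\ell\ge0}\phi_\ell z^\ell .
\]

\begin{proposition}\label{pro:geodesic}
The formula $\Prob(L=\ell)=2\phi_\ell/\pi$ defines a random integer $L$ with mean $1$, and
\[
\Delta_{jk}:=\Big(\frac\pi2\Big)^{3/2}\,\big|u^Tx^{(j)}-u^Tx^{(k)}\big|\ \prod_{i=1}^L\mathbf 1\big[\sgn(u_i^Tx^{(j)})\ne\sgn(u_i^Tx^{(k)})\big]
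\]
is a slice of $\theta$ with relative constant $\pi^2/4$.
\end{proposition}

A value of this slice is one real number and, on average, one bit. Bucket sums are again computed by sorting, after matching each sign pattern with its opposite.

\begin{corollary}\label{cor:relative}
Use a slice with relative constant $\kappa$ in the construction of Corollary \ref{cor:geodesic}, so that each point stores $N$ values. For every $p$ with $Q>0$, the estimate is unbiased and
\[
\frac{\Var\hat Q}{Q^2}\le\frac{13\kappa\Lambda^4\|p\|^2}{r},\qquad \Lambda:=\max\left\{1,\frac{\|w\|}{\|p\|}\right\}.
\]
The same sketch also provides an unbiased estimate with relative variance at most $13\kappa/r$, whatever $\Lambda$ is.
\end{corollary}

The decoder need not know $\Lambda$. Since $\Lambda\le\max_{j:p_j>0}(dp)_j/Q$, it is large only if some point of the support is much farther from the others than average.

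\section{Optimal scaling}\label{sec:scaling}

In this section the class of inputs is either all bounded distances of negative type, or any one of the three distances \eqref{eq:three} on spheres of arbitrary dimension.

\subsection{Amortization across support sizes}

A \emph{profile} is a nonincreasing function $\varepsilon:\{2,3,\dots\}\to(0,\frac1{200}]\cup\{\infty\}$. A sketch \emph{meets} the profile if, for every input, every $s$, and every $p$ with $\|p\|^2\le1/s$, its error is at most $\varepsilon(s)$. The value $\infty$ imposes no requirement. Let $B_n(\varepsilon)$ be the infimum of the sizes of such sketches on $n$ points, and let
\[
\mathcal K(\varepsilon):=\sum_{s\ge2}\frac1{s^2\varepsilon(s)^2}\in[0,\infty].
\]

\begin{theorem}\label{thm:main}
For every profile,
\[
c\,\mathcal K(\varepsilon)\ \le\ \liminf_{n\to\infty}\frac{B_n(\varepsilon)}{n}\ \le\ \sup_n\frac{B_n(\varepsilon)}{n}\ \le\ C\,\mathcal K(\varepsilon).
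\]
\end{theorem}

For example, $O(N)$ bits per point, independently of $n$, give error $O(\log s/\sqrt{sN})$ for all $s$. On the other hand, no bounded number of bits per point gives error $O(1/\sqrt s)$ for all $s$ and $n$.

The reason is that two groups of points can be compared only through information that both groups store. If two random groups of size $s$ store overlapping information, then their union stores less than twice as much as either one. These losses accumulate as $s$ doubles, and their total is limited by what one point stores. The next lemma makes this precise for an arbitrary encoding.

Call $(x,y)$ \emph{$\rho$-correlated} if the pairs $(x_t,y_t)\in\{\pm1\}^2$, $t\in[m]$, are IID with uniform marginals and $\E x_ty_t=\rho$. Fix a channel from $\{\pm1\}^m$ to a finite set, and let $Z$ be its output on a uniform input $x$. Let $\mathcal J_s(\rho)$ be the Fisher information about $\rho$ in $2s$ conditionally independent outputs, of which $s$ have input $x$ and $s$ have input $y$.

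\begin{lemma}\label{lem:fisher}
For every channel and every $\rho\in[0,\frac12]$,
\[
\sum_{s=1,2,4,8,\dots}\frac{\mathcal J_s(\rho)}{s}\le 280\,I(x;Z).
\]
\end{lemma}

A general encoder sees all the points together, so it is not a channel. Our reduction to Lemma \ref{lem:fisher} takes $n$ exponentially large in the support sizes involved. This is unnecessary for a \emph{pointwise} sketch, in which $M$ consists of $n$ labels of $N$ bits and label $j$ depends only on $(j,x^{(j)},R)$.

\begin{proposition}\label{pro:pointwise}
Let $n\ge C$ and $n^{-1/2}\le V\le1$. If a pointwise sketch for one of the distances \eqref{eq:three} on $S^{n-1}$ has $\E(\hat Q-Q)^2\le V\|p\|^2$ for all inputs and all $p$, then $N\ge c\,(\log n)/V$.
\end{proposition}

In this range Corollary \ref{cor:geodesic} is therefore optimal among pointwise sketches, including its logarithm.

\subsection{A single support size}

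At finite $n$, an encoder that sees all the data can do better when very high accuracy is required.

\begin{proposition}\label{pro:spectral}
For every integer $N\ge1$, bounded distances of negative type have a sketch of size $O(nN)$ whose estimate is unbiased and satisfies $\Var\hat Q\le65\,n\|p\|^4/N^2$ for every $p$.
\end{proposition}

When $\|p\|^2=O(1/n)$, the error is $O(1/N\sqrt n)$. The encoder uses an eigendecomposition, so it takes polynomial rather than near-linear time. One of our two constructions is always optimal.

\begin{theorem}\label{thm:finite}
Let $s$ be an integer with $2\le s\le n/16$, and let $1/(s\sqrt n)\le\varepsilon\le1/200$. The optimal size of a sketch with error at most $\varepsilon$ whenever $\|p\|^2\le1/s$ is
\[
\Theta\left(\frac ns\,\min\left\{\frac1{\varepsilon^2},\frac{\sqrt n}{\varepsilon}\right\}\right)\ \text{bits}.
\]
\end{theorem}

At the lower end of the range of $\varepsilon$, the size reaches order $n^2$, the number of entries of $d$.

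\subsection{Uniform guarantees}

The gains above require that $p$ be chosen independently of the randomness of the sketch, although $p$ may depend on the data in any way. This requirement cannot be dropped.

\begin{proposition}\label{pro:uniform}
Let $\varepsilon\le1/200$ and $n\ge s/\varepsilon^2$. Suppose that for every input, with probability at least $3/4$, a sketch has $|\hat Q-Q|\le\varepsilon$ simultaneously for all $p$ with $\|p\|^2\le1/s$. Then its size is at least $cn/\varepsilon^2$.
\end{proposition}

\section{Examples at scale}\label{sec:examples}

The following figures compare worst-case bounds; they are not experiments. The \texttt{ogbn-mag} example of \cite{huntsman} has $n=736389$, and it ranks fields and institutions with at least $5000$ papers. The budget of $N=2500$ signs used there for \texttt{ogbn-arxiv} guarantees variance at most $2.5\times10^{-5}$ for $d=\theta/\pi$. On \texttt{ogbn-mag} it would occupy $230$ MB.

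For $\|p\|^2\le1/5000$, the bound \eqref{eq:absolute} with $b=4096$ and $T=55b$ gives the same guarantee from $55$ bits per point, or $5.1$ MB. The number of inner products needed to build the sketch falls by the same factor of about $45$. For supports of a few dozen points, the constants in \eqref{eq:absolute} give no improvement over $b=1$.

\subsection*{AI use statement}

This paper, including its proofs, was produced by an AI system.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:shares}}

\begin{proof}
Translate the features so that $\sum_jp_j\psi^{(j)}=0$. Then $(dp)_j=\|\psi^{(j)}\|^2+Q/2$. Cauchy-Schwarz for the vectors $(\|\psi^{(j)}\|,\sqrt{Q/2})$ and $(\sqrt{Q/2},\|\psi^{(k)}\|)$ gives
\[
(dp)_j(dp)_k\ge\tfrac Q2\big(\|\psi^{(j)}\|+\|\psi^{(k)}\|\big)^2\ge\tfrac Q2d_{jk}.
\]
Multiply by $2p_jp_k/Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hashed}}

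\begin{proof}
Let $Y_t:=b^2\sum_{j,k\in A_t}p_jp_k\Delta^{(t)}_{jk}$. Only terms with $j\ne k$ contribute, and such a pair lies in $A_t$ with probability $b^{-2}$. So $\E Y_t=Q$.

Buckets of different hash functions give independent $Y_t$. Two distinct buckets of the same hash function are disjoint and have independent slices, so
\[
\E Y_tY_{t'}=\sum_{j,k,j',k'\text{ distinct}}p_jp_kp_{j'}p_{k'}d_{jk}d_{j'k'}\le Q^2 .
\]
All covariances are thus nonpositive, and $\Var\hat Q_{b,T}\le\E Y_1^2/T$.

Let $e$ be a symmetric nonnegative matrix with $\E\Delta_{jk}^2\le e_{jk}^2$, so that $\E\Delta_{jk}\Delta_{j'k'}\le e_{jk}e_{j'k'}$. Expand $Y_1^2$, and separate the terms in which $\{j,k\}$ and $\{j',k'\}$ share zero, one, or two indices. This gives
\[
\E Y_1^2\le(p^Tep)^2+4b\sum\nolimits_jp_j^2(ep)_j^2+2b^2\sum\nolimits_{j,k}p_j^2p_k^2e_{jk}^2 .
\]
Taking $e_{jk}=\sqrt\kappa$ yields \eqref{eq:absolute}. Taking $e=\sqrt\kappa\,d$, and applying Lemma \ref{lem:shares} to the last sum, yields \eqref{eq:relative}.
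\end{proof}

\subsection{Proof of Proposition \ref{pro:rounded}}

\begin{proof}
Let $g_j:=u^T\psi^{(j)}$, and let $U,U'$ be independent and uniform on $[0,1]$. The value of point $j$ is the pair $a_j:=\lfloor g_j+U\rfloor$, $a'_j:=\lfloor g_j+U'\rfloor$. Set $\Delta_{jk}:=(a_j-a_k)(a'_j-a'_k)$, which is nonnegative because rounding is monotone.

Given $u$, the two factors are independent, have mean $g_j-g_k$, and have modulus at most $|g_j-g_k|+1$. Since $g_j-g_k\sim\mathcal N(0,d_{jk})$, we get $\E\Delta_{jk}=d_{jk}$ and $\E\Delta_{jk}^2\le(3^{1/4}+1)^4<29$. Finally, $\E|a_j|\le2$, so a signed unary code has expected length $O(1)$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:geodesic} and \ref{cor:relative}}

\begin{proof}
For each power of two $b\le n$, store the values needed for $\hat Q_{b,rb}$. Each point stores exactly $r$ values for each $b$. Given $p$, use the largest $b\le1/\|p\|^2$, so that $y:=b\|p\|^2\in(\frac12,1]$. By \eqref{eq:absolute},
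\[
\Var\hat Q\le(y^{-1}+4+2y)\|p\|^2/r\le7\|p\|^2/r .
\]
For a slice with relative constant $\kappa$, \eqref{eq:relative} gives instead
\[
\Var\hat Q/Q^2\le\kappa\Lambda^4(y^{-1}+4+8y)\|p\|^2/r\le13\kappa\Lambda^4\|p\|^2/r .
\]
Using $b=1$ and $\|w\|\le1$ gives the bound $13\kappa/r$.

For the sign slice, the encoder draws fewer than $2rn$ directions and computes $nN$ inner products. The decoder needs the $N$ hash functions but not the directions. Each hash function can be a truncated random cubic polynomial over a binary field of size $O(n)$, which takes $O(\log n)$ bits. The sum over a bucket is twice the product of the masses of its two sign classes. Since $b\le|\mathrm{supp}\,p|$, the query time follows.
\end{proof}

\subsection{Proof of Proposition \ref{pro:geodesic}}

\begin{proof}
Euler's product gives $\phi(z)=\prod_{i\ge1}(1-z^2/4i^2)^{-1}$ for $|z|<2$, so $\phi_\ell\ge0$. Also $\phi(1)=\pi/2$ and $\E L=\phi'(1)/\phi(1)=1$.

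Fix two points at angle $\theta>0$, with chord length $\chi=2\sin(\theta/2)\le\theta$. The product of indicators equals $1$ with probability
\[
\E(\theta/\pi)^L=\frac2\pi\,\phi(\theta/\pi)=\frac{2\theta}{\pi\chi}.
\]
It is independent of $u$, so
\[
\E\Delta=\Big(\frac\pi2\Big)^{3/2}\sqrt{\frac2\pi}\,\chi\cdot\frac{2\theta}{\pi\chi}=\theta,
\qquad
\E\Delta^2=\Big(\frac\pi2\Big)^3\chi^2\cdot\frac{2\theta}{\pi\chi}=\frac{\pi^2}4\chi\theta\le\frac{\pi^2}4\theta^2.
\]
If $\theta=0$, then $\Delta=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fisher}}

\begin{proof}
Sums over $s$ run over the powers of two, and matrix norms are Frobenius norms. Let $Z_1,Z_2,\dots$ be conditionally independent outputs on the same uniform input $x$. For a finite index set $A$, write $z_A:=\E[x\mid Z_A]$. For disjoint $A,A'$ of size $s$, put
\[
F_s:=\E z_Az_A^T,\qquad G_s:=\E z_Az_{A'}^T,\qquad h_s:=I(x;Z_A).
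\]
Conditional independence shows that $G_s$ is the second moment matrix of $\E[z_A\mid x]$. Hence $0\preceq G_s\preceq F_s\preceq I$.

\emph{Step 1: the overlaps telescope.} Conditional independence also gives $I(Z_A;Z_{A'})=2h_s-h_{2s}$. Since $h_s\ge0$,
\begin{equation}\label{eq:telescope}
\sum_s\frac{2h_s-h_{2s}}{s}=2\sum_s\Big(\frac{h_s}s-\frac{h_{2s}}{2s}\Big)\le2h_1 .
\end{equation}

\emph{Step 2: the overlap controls $G_s$.} Let $\E_\otimes$ denote expectation when $Z_A$ and $Z_{A'}$ come from independent uniform inputs $x$ and $x'$. The Donsker-Varadhan inequality gives
\[
I(Z_A;Z_{A'})\ge\tfrac12\E\, z_A^TG_sz_{A'}-\log\E_\otimes\exp\big(\tfrac12z_A^TG_sz_{A'}\big).
\]
The first term equals $\frac12\|G_s\|^2$. Under $\E_\otimes$ we have $z_A^TG_sz_{A'}=\E_\otimes[x^TG_sx'\mid Z_A,Z_{A'}]$. Apply Jensen's inequality, and then use $\cosh t\le e^{t^2/2}$ to replace first $x$ and then $x'$ by a standard Gaussian vector:
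\[
\E_\otimes e^{z_A^TG_sz_{A'}/2}\le\E e^{x^TG_sx'/2}\le\E e^{u_1^TG_su_2/2}=\det(I-G_s^2/4)^{-1/2}\le e^{\|G_s\|^2/6}.
\]
The last step uses $-\log(1-t)\le4t/3$ on $[0,\frac14]$. Therefore $\|G_s\|^2\le3(2h_s-h_{2s})$, and \eqref{eq:telescope} gives
\begin{equation}\label{eq:G}
\sum_s\|G_s\|^2/s\le6h_1 .
\end{equation}

\emph{Step 3: the $G_s$ control the $F_s$.} The tower property gives $\E z_{A\cup A'}z_A^T=F_s$. So the second moment matrix of $z_{A\cup A'}-z_A-z_{A'}$ is $F_{2s}-2F_s+2G_s$, and hence
\[
0\preceq F_s\preceq G_s+\tfrac12F_{2s}.
\]
The Frobenius norm is monotone on positive semidefinite matrices, so
\[
\frac{\|F_s\|}{\sqrt s}\le\frac{\|G_s\|}{\sqrt s}+\frac1{\sqrt2}\cdot\frac{\|F_{2s}\|}{\sqrt{2s}} .
\]
The left side is square summable over the powers of two because $\|F_s\|^2\le m$. Minkowski's inequality and \eqref{eq:G} now give
\begin{equation}\label{eq:F}
\sum_s\|F_s\|^2/s\le(1-2^{-1/2})^{-2}\cdot6h_1\le70\,I(x;Z).
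\end{equation}

\emph{Step 4: the case $\rho=0$.} The density of a $\rho$-correlated pair with respect to an independent pair is $\prod_t(1+\rho x_ty_t)$. The score of the outputs at $\rho=0$ is therefore the conditional expectation of $x^Ty$. This is the inner product of two independent copies of $z_A$. So $\mathcal J_s(0)=\tr F_s^2=\|F_s\|^2$, and \eqref{eq:F} proves the lemma at $\rho=0$ with constant $70$.

\emph{Step 5: general $\rho$.} Fix $\rho\in[0,\frac12]$. For $\rho'$ near $\rho$, generate a $\rho'$-correlated pair as follows. Freeze each coordinate independently with probability $\rho$, setting $x_t=y_t$ to a uniform sign. Let $\omega$ record the frozen coordinates and their values. Give the other coordinates correlation $(\rho'-\rho)/(1-\rho)$.

The law of $\omega$ does not depend on $\rho'$, and revealing $\omega$ cannot decrease Fisher information. Thus
\[
\mathcal J_s(\rho)\le(1-\rho)^{-2}\,\E_\omega\mathcal J_s^\omega(0),
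\]
where $\mathcal J^\omega_s$ refers to the channel restricted to the unfrozen coordinates. Applying Step 4 to each restricted channel gives $\sum_s\mathcal J_s(\rho)/s\le4\cdot70\,I(x;Z\mid\omega)$. Finally, $I(x;Z\mid\omega)\le I(x;Z)$ because $\omega\to x\to Z$ is a Markov chain.
\end{proof}

We use Lemma \ref{lem:fisher} through the following consequence. In the \emph{channel experiment} of size $s$, a random variable $W$ selects a channel, whose mutual information under uniform input is $I_W$. Independently, $\rho$ is drawn from the density $4\sin^2(2\pi\rho)$ on $[0,\frac12]$, and $(x,y)$ is $\rho$-correlated. An estimator $\hat\rho$ sees $W$, $s$ outputs on $x$, and $s$ outputs on $y$.

\begin{lemma}\label{lem:experiment}
Let $\mathcal S$ be a set of powers of two. Suppose that for each $s\in\mathcal S$, some estimator has $\E(\hat\rho-\rho)^2\le100\varepsilon_s^2$, where $\varepsilon_s\le1/200$. Then $\sum_{s\in\mathcal S}1/(s\varepsilon_s^2)\le56000\,\E I_W$.
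\end{lemma}

\begin{proof}
The van Trees inequality \cite{gl} states that in a smooth model, with a smooth prior density vanishing at the ends of its interval, the mean square error is at least the reciprocal of the sum of the prior's Fisher information and the model's expected Fisher information. Our prior has Fisher information $16\pi^2$. Apply the inequality given $W$, and average using Jensen's inequality:
\[
\E\mathcal J_s(\rho)\ge\frac1{100\varepsilon_s^2}-16\pi^2\ge\frac1{200\varepsilon_s^2}.
\]
Divide by $s$, sum, and apply Lemma \ref{lem:fisher}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Upper bound]
Use the slice of Proposition \ref{pro:rounded}. For each power of two $b\in[2,n]$ with $\varepsilon(2b)<\infty$, store the values needed for $\hat Q_{b,T_b}$, where $T_b:=\lceil203/\varepsilon(2b)^2\rceil$. The hash functions determine the order of the values, so no addresses are stored.

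Given $p$ with $\|p\|^2\le1/2$, use the largest power of two $b\le1/\|p\|^2$. By \eqref{eq:absolute}, the variance is at most $7\cdot29/T_b\le\varepsilon(2b)^2$. Every $s$ with $\|p\|^2\le1/s$ has $s<2b$, and so $\varepsilon(s)\ge\varepsilon(2b)$. The profile is therefore met.

The expected number of bits per point is $O(\sum_bT_b/b)$. This is $O(\mathcal K(\varepsilon))$, because
\[
\sum_{2b\le s<4b}\frac1{s^2\varepsilon(s)^2}\ge\frac1{4b\,\varepsilon(2b)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Lower bound]
It suffices to treat the distances \eqref{eq:three}. Fix a nonempty finite set $\mathcal S\subset\{1,2,4,\dots\}$ on which $\varepsilon_s:=\varepsilon(2s)$ is finite; if there is none, then $\mathcal K(\varepsilon)=0$. Fix $m\ge\max_{s\in\mathcal S}\varepsilon_s^{-2}$, and put $q:=2\max\mathcal S$. Padding with repeated points shows that $B_n$ is nondecreasing, so we may let $n\to\infty$ through multiples of $2^m$. Take any sketches that meet the profile, with sizes $nN_n$.

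Let $X=(X_1,\dots,X_n)$ be uniform among the sequences in which each element of $\{\pm1\}^m$ occurs exactly $n/2^m$ times. Then $H(X)=nm\log2-o(n)$. Let $M$ encode the points $X_j/\sqrt m$.

\emph{Step 1: make the posterior nearly a product.} This is the pinning argument of \cite{montanari,rt}. Let $j_1,j_2,\dots$ be independent uniform indices, and set
\[
W_k:=\big(R,M,(j_a,X_{j_a})_{a\le k}\big),\qquad H_k:=H(X_{j_{k+1}}\mid j_{k+1},W_k).
\]
The $H_k$ are nonincreasing and lie in $[0,m]$. Take $q'\le q$ fresh uniform indices $i=(i_1,\dots,i_{q'})$. Given $(W_k,i)$, compare the joint law of $X_{i_1},\dots,X_{i_{q'}}$ with the product of its marginals. By the chain rule, the expected relative entropy is
\begin{equation}\label{eq:pinning}
\sum_{a=0}^{q'-1}(H_k-H_{k+a})\le\sum_{a=0}^{q-1}(H_k-H_{k+a}).
\end{equation}
Summed over $0\le k<\lceil\sqrt n\rceil$, the right side telescopes to at most $q^2m$. Fix $k<\sqrt n$ for which it is at most $q^2m/\sqrt n$, and write $W:=W_k$.

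\emph{Step 2: build a channel.} Let $\nu_j$ be the law of $X_j$ given $W$. Every sequence $X$ is balanced, so $\sum_j\nu_j(x)=n/2^m$ for each $x$. Hence there is a channel that, on input $x$, outputs the index $j$ with probability $2^m\nu_j(x)/n$. Under a uniform input its output is uniform, and the posterior of the input given $j$ is $\nu_j$. Therefore
\begin{equation}\label{eq:rate}
\E I_W=m\log2-\frac1n\sum_jH(X_j\mid W)\le m\log2-\frac{H(X\mid W)}n\le N_n\log2+o(1).
\end{equation}
The last step uses $I(X;W)\le H(M\mid R)+km\log2\le(nN_n+km)\log2$.

\emph{Step 3: estimate $\rho$ with a query.} Fix $s\in\mathcal S$. Draw $\rho,x,y$ as in the channel experiment, independently of $(X,W)$. Let $v=(x,\dots,x,y,\dots,y)$, with $s$ copies of each. Draw $i_a$ uniformly from $\{j:X_j=v_a\}$, independently for $a\in[2s]$. Query the empirical distribution $p$ of these indices. Its quadratic entropy is $Q=\frac12f(x^Ty/m)$.

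Clip $2\hat Q$ to $[0,1]$ and apply $f^{-1}$ to obtain $\hat\rho\in[-1,1]$. This is a function of $(W,i)$. Since $f^{-1}$ is $4$-Lipschitz,
\begin{equation}\label{eq:lipschitz}
|\hat\rho-x^Ty/m|\le8|\hat Q-Q| .
\end{equation}
The pair $(X,p)$ is independent of $R$. With probability $1-o(1)$ the indices are distinct, and then $\|p\|^2=1/2s$. Also $\E(x^Ty/m-\rho)^2\le1/m\le\varepsilon_s^2$. It follows that $\E(\hat\rho-\rho)^2\le81\varepsilon_s^2+o(1)$.

\emph{Step 4: compare with the channel experiment.} Given $(W,\rho,v)$, a tuple $i$ has probability
\[
(2^m/n)^{2s}\,\Prob(X_{i_a}=v_a\text{ for all }a\mid W)
\qquad\text{and}\qquad
(2^m/n)^{2s}\prod\nolimits_a\nu_{i_a}(v_a)
\]
in Step 3 and in the channel experiment, respectively. Sum the absolute differences over $i$ and average over $W$. By \eqref{eq:pinning} and the inequalities of Pinsker and Jensen, the result is at most
\[
2^{2sm}\big(q^2m/\sqrt n\big)^{1/2}=o(1)
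\]
for every $v$. The loss $(\hat\rho-\rho)^2$ is bounded. So for large $n$, the same estimator has mean square error at most $100\varepsilon_s^2$ in the channel experiment, for every $s\in\mathcal S$.

Lemma \ref{lem:experiment} and \eqref{eq:rate} now give
\[
\sum_{s\in\mathcal S}\frac1{s\,\varepsilon(2s)^2}\le56000\liminf_nN_n .
\]
Since $\sum_{s<t\le2s}(t\,\varepsilon(t))^{-2}\le1/(2s\,\varepsilon(2s)^2)$, enlarging $\mathcal S$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{pro:pointwise}}

\begin{proof}
Take $m=n$ and $W=R$. On input $x$, let the channel output a uniform index $j$ and the label that $x/\sqrt m$ would receive at position $j$. Then $I_W\le N\log2$.

If the $2s$ observed indices are distinct, place a fixed point at every other position and compute the remaining labels. Query the uniform distribution on the observed indices, and form $\hat\rho$ as in \eqref{eq:lipschitz}. Otherwise output $\hat\rho=0$; this happens with probability at most $2s^2/n$.

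Let $\varepsilon_s^2:=V/2s$, and let $\mathcal S$ consist of the powers of two in $[20000,n^{1/6}]$. For $s\in\mathcal S$ we have $\varepsilon_s\le1/200$. Since $nV\ge s^3$, we also have $2s^2/n\le4\varepsilon_s^2$ and $1/m\le\varepsilon_s^2$. The root mean square error of $\hat\rho$ is therefore at most $(\sqrt{64+4}+1)\varepsilon_s\le10\varepsilon_s$. Lemma \ref{lem:experiment} gives $2|\mathcal S|/V\le56000N$, and $|\mathcal S|\ge c\log n$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:spectral}}

\begin{proof}
Let $\Psi$ have columns $\psi^{(j)}$, rotated so that $\Psi\Psi^T=n\,\mathrm{diag}(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n$. Then $\sum_ia_i\le1$. Call $i$ a head coordinate if $a_i>1/N$, and a tail coordinate otherwise. For head coordinates put $k_i:=\lceil Na_i\rceil$. These sum to at most $2N$, and we store them in unary. For each point we store three items, using independent randomness throughout.

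\emph{Head.} Round coordinate $i$, without bias, to one of the two nearest multiples of $(Nk_i)^{-1/2}$. The variance is at most $\sigma_i:=1/(4Nk_i)$. Averaged over the points, the stored integer has modulus at most $\sqrt{Nk_ia_i}+1\le k_i+1$. Unary coding thus uses $O(nN)$ bits in all.

\emph{Tail.} Append one coordinate to make the tail a unit vector $\tau$. Store $\sgn(u_t^T\tau)$ for $N$ Gaussian vectors $u_t$, which are taken from $R$ and used for this point only. The vector $\sqrt{\pi/2}\,N^{-1}\sum_t\sgn(u_t^T\tau)u_t$ has mean $\tau$ and covariance at most $(2/N)I$. The decoder forms it and drops the appended coordinate. Put $\sigma_i:=2/N$ for tail coordinates.

\emph{Norm.} Round $\|\psi^{(j)}\|^2$, without bias, to an adjacent multiple $\hat\ell_j$ of $1/N$. This takes $O(N)$ bits and has variance at most $1/4N^2$.

The decoder obtains independent unbiased estimates $\hat\psi^{(j)}$ with covariances $C_j\preceq\Sigma:=\mathrm{diag}(\sigma_i)$. In both cases $\sigma_i\le2/N$ and $\sigma_ia_i\le2/N^2$. Therefore $\tr\Sigma^2\le4n/N^2$ and $\Psi^T\Sigma\Psi\preceq(2n/N^2)I$. The estimate
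\[
\hat Q:=2\sum\nolimits_jp_j(1-p_j)\hat\ell_j-2\sum\nolimits_{j\ne k}p_jp_k\,\hat\psi^{(j)T}\hat\psi^{(k)}
\]
is unbiased. Let $\mu_j:=\sum_{k\ne j}p_k\psi^{(k)}$, so that $\mu_j^T\Sigma\mu_j\le2n\|p\|^2/N^2$. The terms that are linear and bilinear in the noise vectors $\hat\psi^{(j)}-\psi^{(j)}$ are mutually uncorrelated. Hence
\begin{align*}
\Var\hat Q&\le\frac{\|p\|^2}{N^2}+16\sum_jp_j^2\,\mu_j^TC_j\mu_j+8\sum_{j\ne k}p_j^2p_k^2\tr(C_jC_k)\\
&\le\frac{\|p\|^2+32n\|p\|^4+32n\|p\|^4}{N^2}.
\end{align*}
The claim follows from $n\|p\|^2\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{sec:finiteproof}

\begin{proof}[Upper bound]
If $\varepsilon\ge n^{-1/2}$, apply Theorem \ref{thm:main} to the profile that equals $\infty$ below $s$ and $\varepsilon$ from $s$ on. It has $\mathcal K\le2/(s\varepsilon^2)$. Otherwise $\sqrt n/(s\varepsilon)\ge1$, and we apply Proposition \ref{pro:spectral} with $N=\lceil9\sqrt n/(s\varepsilon)\rceil$.
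\end{proof}

\begin{proof}[Lower bound]
Let $T:=\min\{\varepsilon^{-2},\sqrt n/\varepsilon\}$. Let $P$ be the largest power of two not exceeding $\max\{1,2^{-11}T\}$, and let $q$ be the power of two in $[4s,8s)$. Put $\ell:=\min\{P,q\}$ and $m:=P/\ell$. If $m>1$, then $sm\le P\le2^{-11}\sqrt n/\varepsilon\le2^{-11}sn$. In all cases $m\le n/2$.

\emph{The data.} Form $g:=\lfloor n/2q\rfloor\ge n/32s$ blocks of $q$ points, and split each block into $\ell$ equal clumps. All points of a clump equal $\sigma/\sqrt m$, where $\sigma\in\{\pm1\}^m$ is uniform and independent across clumps. There are $gP$ random signs in all. The remaining points are fixed. They include $\lambda:=\lfloor n/2m\rfloor\ge n/4m$ copies of each basis vector $e_i$. The distance from $\sigma/\sqrt m$ to $e_i$ is $\alpha-\gamma\sigma_i$, where $\alpha$ is known and
\[
\gamma=\tfrac12\big(f(-m^{-1/2})-f(m^{-1/2})\big)\ge\frac1{4\sqrt m}.
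\]

\emph{The queries.} Let $a$ be uniform on a set $A$ of at least $q/2$ points of one block, and let $a'$ be uniform on the $\lambda$ copies of $e_i$. Put $\beta:=\min\{\frac12,\sqrt{\lambda/2s}\}$ and $p:=(1-\beta)a+\beta a'$. Both $\|a\|^2$ and $\|p\|^2$ are at most $2/q+\beta^2/\lambda\le1/s$. Writing $\bar\sigma_i(A)$ for the mean of the $i$th sign over $A$, we have
\begin{equation}\label{eq:polarize}
Q(p)-(1-\beta)^2Q(a)=2\beta(1-\beta)\big(\alpha-\gamma\bar\sigma_i(A)\big).
\end{equation}
Two queries thus estimate $\bar\sigma_i(A)$ with error at most $\eta:=8\varepsilon\sqrt m/\beta$. Moreover,
\[
\ell\eta^2=64\varepsilon^2P\beta^{-2}\le64\varepsilon^2P\max\{4,8sm/n\}\le\tfrac14 .
\]
For the first term of the maximum, this holds because $\varepsilon^2P\le2^{-11}$. The second term matters only if $m>1$, and then $\varepsilon^2Psm/n\le\varepsilon^2P^2/n\le2^{-22}$.

\emph{Reconstruction.} Fix a block and a coordinate $i$, and let $v\in\{\pm1\}^\ell$ list the $i$th signs of its clumps. Let $h$ be a row of the Sylvester-Hadamard matrix of order $\ell$. Then $h^Tv/\ell$ is either the mean over the block or half the difference of the means over two halves of it. So it has an estimate $\hat c_h$ with error at most $\eta$. By orthogonality, $\hat v:=\sum_h\hat c_hh$ satisfies $\E\|\hat v-v\|^2\le\ell^2\eta^2\le\ell/4$.

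Taking signs, we recover the $gP$ random signs from $(M,R)$ with an expected fraction of mistakes at most $1/4$. Let $H_2$ be the binary entropy in bits. Fano's inequality and concavity show that the size is at least
\[
\big(1-H_2(\tfrac14)\big)\,gP\ge\frac16\cdot\frac n{32s}\cdot2^{-12}T .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pro:uniform}}

\begin{proof}
Let $m:=\lfloor(20\varepsilon)^{-2}\rfloor$. Take $n':=\lfloor n/2\rfloor$ points $\sigma/\sqrt m$ with independent uniform signs. Among the remaining points include $s$ copies of each $e_i$, which is possible because $sm\le n/400$.

Use \eqref{eq:polarize} with $\beta=1/2$. When the sketch succeeds, it determines $\bar\sigma_i(A)$ to within $16\varepsilon\sqrt m\le4/5$, for every $i$ and every set $A$ of $s$ of the random points. Output any sign matrix consistent with these estimates, or an arbitrary one if there is none.

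On success, the output differs from the truth at fewer than $2s$ points in each coordinate. Otherwise $s$ of the differences would have the same direction, and some mean would change by $2$. The expected fraction of mistakes is thus at most $\frac14+2s/n'\le\frac13$. Fano's inequality bounds the size below by $(1-H_2(\frac13))n'm\ge cn/\varepsilon^2$.
\end{proof}

\end{document}
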